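# A Deep Value Function Is Determined by a Few of Its Local Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unsupervised learning from points that are local maxima of an unknown value function. The learner sees their locations, but no values, comparisons or negative examples. We prove that this is enough to recover the function. Almost every tanh network with $p$ effective parameters, $L$ hidden layers of width at least $d+2$, and inputs in $\mathbb R^d$ is determined by any $p/d+L+3$ of its nondegenerate local maxima. They determine all of its weights, up to the evident symmetries, and hence all of its other maxima, of which there can be exponentially many. Fewer than $p/d$ maxima do not suffice, so the bound is optimal up to $L+3$ samples. The samples may be selected adversarially, and the recovery is stable under small noise. The proof uses functional transcendence to show that the motion of the maxima reveals the hidden pre-activations.

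## 1 Introduction

> As Cuvier could correctly describe a whole animal by the contemplation of a single bone... (Conan Doyle, 1891)

Suppose that we are handed a map on which a few summits of a mountain range are marked. There are no heights and no contour lines, and most summits are missing. We would not expect to tell which marked summit is the highest, let alone where the others are.

Wolf et al. (2019) observed that many datasets are maps of this kind. Genes, buildings and trained models are outcomes of local optimization, filtered by constraints. They proposed to learn the underlying value function $v$ from unlabeled points that are local maxima of $v$ and are accepted by an unknown classifier $c$. Their generalization bound controls the probability that a new true sample is rejected. It says nothing about false maxima, and its condition on $v$ is met by a constant function. The question behind the proposal therefore remains: do the samples determine the value function, and how many are needed?

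There are reasons for doubt. A smooth function can be deformed in many ways without moving its maxima. In addition, the samples are not independent probes of $v$. They are produced by $v$ itself, they form a discrete set, and $c$ may let through only the least informative ones.

We show that for deep tanh networks the answer is nevertheless almost as good as counting allows. A maximum consists of $d$ real numbers, so $p$ parameters call for at least $p/d$ maxima. For almost every network, *any* $p/d+L+3$ maxima determine the network globally. In this sense, an unlabeled local maximum is worth $d$ labeled samples. In particular, the locations of a few maxima determine their ranking and the locations of all the others.

## 2 Related Work

Earlier identifiability results can be grouped by what the learner observes. In the first group, it observes the entire function. Sussmann (1992) treated shallow tanh networks. Fefferman (1994) treated generic deep ones by studying complex poles, and Vlačić & Bölcskei (2021) extended this theory to general architectures.

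In the second group, it observes finitely many labeled samples. Sontag (2002) showed that $2r+1$ generic experiments suffice for analytic families with $r$ parameters. Grohs & Trödler (2026) proved Lipschitz stability for deep tanh networks with this number of point evaluations. For algebraic families of polynomials, Gesmundo et al. (2025) showed that $r+1$ generic evaluations identify a given member. In these results the sample locations can be varied freely while the function stays fixed. Local maxima have no such freedom, and they carry no labels.

In the third group, it observes optimizers. Inverse optimization typically observes the solutions of a convex problem under varying known inputs, and assumes an identifiability condition (Aswani et al., 2018). Closer to our question, Abo et al. (2017) and Turatti (2021) study the extent to which a tensor is determined by its eigenvectors or singular tuples. They use the full set of complex critical points of a polynomial. We use a small, arbitrary subset of the real maxima of a transcendental function. We are not aware of an earlier result of this kind for neural networks.

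Our main tools are the theorem of Ax (1971) on Schanuel's conjecture for functions, and o-minimality (Wilkie, 1996; van den Dries & Miller, 1994). Treating exponentials as independent variables is standard in that literature (Kirby, 2009). The use of poles to match neurons in our last step follows Fefferman.

## 3 Method

### 3.1 Architecture

An *architecture* is a list of $L\ge1$ hidden widths $n_1,\dots,n_L\ge d+2$. We put $n_0=d$ and $N=n_1+\dots+n_L$. The network with parameters $\theta=(W_1,b_1,\dots,W_L,b_L,a)$ computes
$$s^0=x,\qquad z^l=W_ls^{l-1}+b_l,\qquad s^l=\tanh z^l,\qquad v_\theta(x)=a^\top s^L .$$
The scale of $v_\theta$ cannot be seen from its maxima, so the effective number of parameters is
$$p:=\sum_{l=1}^L n_l(n_{l-1}+1)+n_L-1 .$$

A *relabeling* permutes the neurons within layers and negates all incoming and outgoing parameters of some neurons. Two networks are *equivalent* if they differ by a relabeling and a nonzero rescaling of $a$. We denote by $\mathcal M(\theta)$ the set of nondegenerate local maxima of $v_\theta$, i.e., the points with zero gradient and negative definite Hessian. "Almost every" means outside a nowhere dense set of Lebesgue measure zero.

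### 3.2 Recovering the Value Function

Given $\mathbb S\subset\mathcal M(\theta)$, the learner returns any network $\theta'$, no larger than $\theta$, with $\mathbb S\subset\mathcal M(\theta')$. Primed symbols refer to $\theta'$.

**Theorem 1.** *For every architecture and almost every $\theta$, the following holds. Let $\theta'$ be any network, of any architecture with $p'\le p$, such that*
$$|\mathcal M(\theta)\cap\mathcal M(\theta')|\ \ge\ \frac pd+\max(L,L')+3 .$$
*Then $\theta'$ has the same architecture as $\theta$ and is equivalent to it. In particular, $v_{\theta'}=\lambda v_\theta$ for some $\lambda>0$.*

Nothing is assumed about how $\mathbb S$ was selected, so the theorem holds for every filter $c$ and every sampling distribution. Once enough distinct maxima have been seen, the learner has neither false positives nor false negatives. Its comparator $h(x,x')=\operatorname{sign}(v_{\theta'}(x)-v_{\theta'}(x'))$ is correct on all pairs, including distant ones.

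The number of samples is optimal up to the additive term.

**Theorem 2.** *For every architecture and almost every $\theta$, every $\mathbb S\subset\mathcal M(\theta)$ with $|\mathbb S|<p/d$ is contained in $\mathcal M(\theta')$ for infinitely many pairwise inequivalent networks $\theta'$ of the same architecture.*

### 3.3 Outliers and Noise

Suppose that $\mathbb S$ contains at most $r$ arbitrary outliers and that $|\mathbb S|\ge p/d+L+3+2r$. By Thm. 1, any network of the same architecture that fits all but $r$ samples is equivalent to $\theta$. Small errors in the locations are also tolerated.

**Theorem 3.** *For every architecture and almost every $\theta$, the following holds. Let $x_1,\dots,x_m\in\mathcal M(\theta)$ be distinct, with $m\ge p/d+L+3$, and let $R,\gamma>0$. There is a constant $C$ with this property: if $\theta'$ has the same architecture, $\|\theta'\|\le R$, and $v_{\theta'}$ has local maxima $x_i'$ with $\|x_i'-x_i\|\le\epsilon$ and Hessians $\preceq-\gamma I$, then $\theta'$ is within distance $C\epsilon$ of a network equivalent to $\theta$.*

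### 3.4 Analysis

Thm. 1 is proved in Appendix A. If it failed, the shared maxima $x_i$ and the competitor $\theta'$ could be chosen as analytic functions of $\theta$ on a ball. We rule this out in four steps.

1. The activations at distinct maxima satisfy no algebraic relations beyond the vanishing of each gradient. Adversarial samples therefore behave like independent generic points of one variety (Lem. 5).
2. Fewer than $p/d+L+1$ such points determine $\theta$ infinitesimally (Lem. 6).
3. The differential relations among the functions $x_i$ determine the rational span of the differences $z_j(x_i)-z_j(x_{i'})$ of pre-activations. Both networks must have the same span (Lem. 7).
4. The resulting linear relation between the two networks can only be a relabeling (Lem. 8).

Thms. 2 and 3 are proved in Appendix B.

## 4 Examples

The sample in Thm. 1 can be a tiny fraction of the set it determines. The following is a smooth version of the folding construction of Montúfar et al. (2014).

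**Proposition 1.** *If all widths are at least $2qd$, then $|\mathcal M(\theta)|\ge q^{dL}$ on a nonempty open set of parameters.*

*Proof.* For large $R$, the function $\sum_{r=1}^q[\tanh(y-Rr+1)-\tanh(y-Rr-1)]$ has $q$ nondegenerate maxima and maps $q$ disjoint bounded intervals diffeomorphically onto $(\frac12,1)$. Compose it with an increasing affine map that sends $(\frac12,1)$ onto an interval containing all these intervals and maxima. Call the result $g$. The $L$-fold iterate $g^{(L)}$ has at least $q^L$ nondegenerate maxima, so $\sum_{r=1}^d g^{(L)}(x_{(r)})$, summed over the coordinates of $x$, has at least $q^{dL}$. Up to an additive constant, this is a network with $2qd$ neurons per layer. Nondegenerate maxima persist under small perturbations. ∎

For instance, take $d=10$ and three hidden layers of width $100$, so that $p=21{,}399$. An open set of these networks has at least $5^{30}$ maxima. For almost all of them, any $2{,}146$ maxima determine the network within its architecture, and no $2{,}139$ do.

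The main hypotheses cannot simply be removed.

- **Genericity.** For $d\ge2$, the functions $\sum_r\lambda_r g^{(L)}(x_{(r)})$ with $\lambda_r>0$ all have the same maxima.
- **The size of the competitor.** The deeper network $\tanh\circ\, v_\theta$ has the same maxima as $v_\theta$.
- **The activation.** A ReLU network decreases at a linear rate around a strict local maximum, so small changes of $a$ do not move any finite set of such maxima.

## 5 Discussion

Finitely many positive examples never determine a classifier $\operatorname{sign}\circ f$, since $f(x_i)>0$ is an open condition. When the same examples are known to be local maxima, they can determine the entire model. This gives a statistical reason for the modeling choice of Wolf et al. (2019).

Our results are information-theoretic. We do not give an efficient algorithm for finding a consistent network, and the constant in Thm. 3 is not explicit. We also treat $c$ only as a filter on the maxima of $v$. Whether maxima on the boundary of a feasible region determine both $v$ and the constraint remains open.

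## A Analysis

We work with nondegenerate critical points of any index. These are unchanged when $a$ is rescaled. We therefore discard the hyperplane $a_1=0$, normalize $a_1=1$, and regard $\theta$ as a point of $\mathbb R^p$. A competitor has $a'\neq0$, so it can be normalized after a relabeling. Tangent vectors $\dot\theta=(\dot W_l,\dot b_l,\dot a)$ have $\dot a_1=0$.

The weights $w=(W_1,\dots,W_L,a)$ are *generic* if their $p-N$ free entries are algebraically independent over $\mathbb Q$. A point of an irreducible variety defined over a field $F$ is *generic over $F$* if its transcendence degree over $F$ equals the dimension. A polynomial identity over $F$ that holds at such a point holds on the whole variety.

A matrix $J$ with $d$ columns is *in general position* if any $d$ rows are independent. In that case, every nonzero vector in $\ker J^\top$ has at least $d+1$ nonzero entries. Every set of $d+1$ indices is the support of such a vector, which is unique up to scale. We write $\odot$ for the entrywise product.

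### A.1 Two Tools

A set is *definable* if it is described by a first-order formula over the reals with $+,\times,<,\exp$. We use the following standard consequence of definable choice and analytic cell decomposition (Wilkie, 1996; van den Dries & Miller, 1994).

**(O)** *The set of $\theta\in\mathbb R^p$ that have a witness for a given definable relation is either nowhere dense and null, or contains an open ball on which the witness can be chosen as a real-analytic function of $\theta$.*

Fix an open ball $U\subset\mathbb R^p$. Let $\mathcal O$ be the ring of complex-valued real-analytic functions on $U$, and let $K$ be its fraction field. Let $\Omega=\Omega_{K/\mathbb C}$ be the space of Kähler differentials. It is spanned over $K$ by symbols $\mathrm df$, subject only to $\mathbb C$-linearity and the product rule. Elements of $K$ are algebraically independent over $\mathbb C$ if and only if their differentials are linearly independent.

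Let $\Omega_0$ be the kernel of the $K$-linear map $\Omega\to K^p$ given by $\mathrm df\mapsto\nabla_\theta f$. It meets the span of $\mathrm d\theta_1,\dots,\mathrm d\theta_p$ only in $0$. For $u\in\mathcal O$, put
$$\eta(u):=\mathrm du-e^{-u}\,\mathrm d(e^u)\in\Omega_0 .$$
The map $\eta$ is $\mathbb Q$-linear and vanishes on constants. If $s=\tanh u$, then $\eta(u)=\mathrm du-\mathrm ds/(1-s^2)$.

**Lemma 1** (Ax, 1971). *If $u_1,\dots,u_r\in\mathcal O$ are $\mathbb Q$-linearly independent modulo constants, then $\eta(u_1),\dots,\eta(u_r)$ are linearly independent over $K$. That is, $\eta$ embeds $K\otimes_{\mathbb Q}(\mathcal O/\mathbb C)$ in $\Omega_0$.*

*Proof.* We recall Ax's argument. Take a shortest relation $\sum c_i\eta(u_i)=0$, with one coefficient equal to $1$. Each $\partial=\partial/\partial\theta_j$ acts on $\Omega$ by $f\,\mathrm dg\mapsto\partial f\,\mathrm dg+f\,\mathrm d(\partial g)$, and this action kills every $\eta(u)$. Hence $\sum(\partial c_i)\eta(u_i)=0$, and by minimality all $c_i$ are constant.

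Write $c_i=\sum_jm_{ij}c_j'$ with integers $m_{ij}$ and $\mathbb Q$-independent $c'_j\in\mathbb C$. With $y_j=\exp(\sum_im_{ij}u_i)$, the relation reads $\sum_jc_j'\,\mathrm dy_j/y_j=\mathrm d(\sum_i c_iu_i)$. By Rosenlicht (1976, Prop. 4), a combination of logarithmic differentials with $\mathbb Q$-independent constant coefficients is exact only if every $y_j$ is algebraic over $\mathbb C$. So every $y_j$ is constant, and all $m_{ij}$ vanish, a contradiction. ∎

### A.2 An Algebraic Model of a Critical Point

We now treat $x$ and $s=(s^1,\dots,s^L)$ as independent variables. Put $t_j=1-s_j^2$, and define the polynomials
$$P_0=I,\qquad J_l=W_lP_{l-1},\qquad P_l=\operatorname{diag}(t^l)J_l,$$
$$\delta^L=t^L\odot a,\qquad \delta^l=t^l\odot W_{l+1}^\top\delta^{l+1},\qquad \Gamma=J_l^\top\delta^l .$$
The last expression does not depend on $l$. At the true activations, $J_l=\partial z^l/\partial x$, $\delta^l=\partial v/\partial z^l$ and $\Gamma=\nabla v$. Let $J$ be the $N\times d$ matrix that stacks $J_1,\dots,J_L$. The variety of *states* is
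$$V:=\{\xi=(x,s):\ \Gamma(s)=0,\ J_L(s)\text{ is in general position}\}.$$
It depends on $w$ but not on the biases. It is invariant under changing the sign of any single $s_j$.

We also use the variety $Z$ of normalized weights $\hat w$ with $\hat a^\top\hat W_L\cdots\hat W_1=0$. When all $t_j\neq0$, the substitution
$$\hat W_1=W_1,\qquad \hat W_l=W_l\operatorname{diag}(t^{l-1})\ \ (l\ge2),\qquad \hat a=a\odot t^L/t^L_1\tag{1}$$
turns $\Gamma=0$ into $\hat w\in Z$. Moreover, $J_l=\hat W_l\cdots\hat W_1$ and $\delta^l=t_1^L\hat g_l$, where $\hat g_l:=\hat W_{l+1}^\top\cdots\hat W_L^\top\hat a$.

**Lemma 2.** *(a) $Z$ is irreducible of dimension $p-N-d$. At its generic point, the entries of all the products $\hat W_l\cdots\hat W_1$ are algebraically independent, and no entry of any $\hat g_l$ vanishes.*

*(b) For generic $w$, the variety $V$ is geometrically irreducible of dimension $N$. Over $\mathbb C$, its projection to $(x,s^1,\dots,s^{L-1})$ is an open map.*

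*Proof.* (a) $Z$ is given by the $d$ equations $\hat W_1^\top\hat g_1=0$, so its components have codimension at most $d$. The set $\{\hat g_1=0\}$ is the union over $l<L$ of the sets $\{\hat g_{l+1}\ne0,\ \hat g_l=0\}$. These have codimension $n_l>d$, so this set contains no component. Over $\{\hat g_1\ne0\}$, $Z$ is a vector bundle with fibre coordinate $\hat W_1$. Hence it is irreducible of codimension $d$.

Taking $\hat W_1=0$ shows that the other weights are unconstrained, which gives the claim on $\hat g_l$. Since $n_L>d$, $Z$ also dominates the space of all $(\hat W_1,\dots,\hat W_L)$. Once $\hat W_{l-1}\cdots\hat W_1$ has rank $d$, the next product can be any matrix. This gives the claim on the products.

(b) $J_L$ is in general position on a nonempty Zariski open set of $(x,s^1,\dots,s^{L-1})$, which contains $0$. Over this set, the solutions $t^L$ of $J_L^\top(a\odot t^L)=0$ form a vector bundle of rank $n_L-d$ and total dimension $N$. We obtain $V$ by adjoining the square roots of all $1-t_j^L$. This is a finite flat cover, and the projection is open.

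Since $n_L\ge d+2$, the $t^L_j$ are nonzero and pairwise non-proportional linear forms on each fibre. The $1-t_j^L$ are therefore distinct primes on the generic fibre, and no nonempty product of them is a square. So the cover is irreducible. ∎

A *branch* is a real-analytic map $x:U\to\mathbb R^d$ such that $x(\theta)$ is a nondegenerate critical point of $v_\theta$ for every $\theta$. Its pre-activations $z(x)$ and its state $\xi=(x,\tanh z(x))$ are functions of $\theta$, and we view them as having entries in $K$.

**Lemma 3.** *For every branch, the $N$ functions $z_j(x)$ are algebraically independent over $\mathbb C$. The same holds for the entries of $J$, and $s_j\delta_j\ne0$ for all $j$. The state $\xi$ is a generic point of $V$ over $\mathbb C(\theta)$.*

*Proof.* The map $\theta\mapsto(\hat w,x,z)$ given by Eq. 1 is injective: $z$ determines $t$, then $w$, and then the biases. An injective analytic map has rank $p$ somewhere, so its coordinates have transcendence degree at least $p$. They therefore form a generic point of $Z\times\mathbb C^{d+N}$, which has dimension $p$. With Lem. 2(a), this proves the first two sentences and shows that $\xi\in V$.

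By Lem. 1, the $N+p$ forms $\eta(z_j)$ and $\mathrm d\theta_i$ are independent. They lie in the span of the differentials of $\mathbb C(\theta,\xi)$. So $\xi$ has transcendence degree $N$ over $\mathbb C(\theta)$. ∎

Next, we differentiate the equation $\Gamma=0$ in $\Omega$. Let $\mathcal W$ be the $N\times N$ block matrix whose only nonzero blocks are $W_l\operatorname{diag}(t^{l-1})$, in position $(l,l-1)$ for $l\ge2$. Put
$$G=(I-\mathcal W)^{-1},\quad \Lambda=\operatorname{diag}(-2s_j\delta_j),\quad H=J^\top\Lambda J,\quad B=J^\top\Lambda G,\quad A=G-JH^{-1}B .$$
Then $J=G\binom{W_1}{0}$, and on a branch $H$ is the Hessian. With $\zeta^l(\dot\theta)=\dot W_ls^{l-1}+\dot b_l$, define the $d\times p$ matrix $E$ by
$$E\dot\theta=B\zeta(\dot\theta)+\sum_{l=1}^LP_{l-1}^\top\dot W_l^\top\delta^l+P_L^\top\dot a .\tag{2}$$
Note that $B$ is the restriction of $E$ to the biases.

On a branch, let $\omega_j=\mathrm ds_j/t_j$, and let $\eta=\mathrm dz-\omega$ be the vector of the forms $\eta(z_j)$. Differentiating $z^l=W_ls^{l-1}+b_l$ gives $\omega=J\,\mathrm dx+G(\zeta(\mathrm d\theta)-\eta)$. In $\mathrm d\Gamma$, the variables $s$ contribute $J^\top\Lambda\omega$, and the weights contribute the last two terms of Eq. 2. Therefore
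$$H\,\mathrm dx+E\,\mathrm d\theta=B\eta,\qquad\text{and}\qquad \omega\equiv-A\eta\ \ \text{modulo the span of }\mathrm d\theta.\tag{3}$$
In particular, $\partial x/\partial\theta=-H^{-1}E$. For several branches $x_i$, we write $\xi_i,\eta_i,\omega_i,H_i,A_i,B_i,E_i$ for the corresponding objects.

### A.3 Distinct Critical Points Are Independent

**Lemma 4.** *On a branch, $A$ preserves no subspace $K\otimes T$ with $0\ne T\subsetneq\mathbb Q^N$. In addition, $A$ is not constant as a rational function on $V$.*

*Proof.* Let $0\ne u\in\mathbb Q^N$, and write $r:=Au=Gu-Jy$ with $y=H^{-1}Bu$. Since $n_1>d$, the column space of $W_1$ contains no nonzero constant vector. As $J=G\binom{W_1}0$, it follows that $r\neq0$. We have $J^\top\Lambda r=0$, so $r$ has at least $d+1$ nonzero entries by Lem. 3.

Take $j$ with $r_j\ne0$, and let $\rho_j\in K^d$ be the $j$-th row of $J$. Changing the sign of $s_j$ gives another generic point of $V$, at which $H$ is therefore invertible. We mark its quantities by a tilde. The matrices $G$ and $J$ are unchanged, and $\Lambda$ changes only in the sign of $\Lambda_{jj}$. From $J^\top\Lambda r=0=J^\top\tilde\Lambda\tilde r$ we get
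$$H(\tilde y-y)=J^\top\Lambda(r-\tilde r)=-2\Lambda_{jj}\tilde r_j\rho_j .$$
If $\tilde y=y$, then $\tilde r_j=r_j\ne0$, which contradicts this equation. Hence $\tilde Au-Au$ is a nonzero multiple of $JH^{-1}\rho_j$. In particular, $A$ is not constant.

Now suppose that $u\in T$ and that $A$ preserves $K\otimes T$. By genericity, so does $\tilde A$. Thus $JH^{-1}\rho_j\in K\otimes T$ for at least $d+1$ indices $j$, and so $K\otimes T$ contains the column space of $J$. By Lem. 3, no nonzero rational vector is orthogonal to that space. Hence $T=\mathbb Q^N$. ∎

**Lemma 5.** *For distinct branches $x_1,\dots,x_m$, the $mN$ functions $z_j(x_i)$ are $\mathbb Q$-linearly independent modulo constants. Consequently, $(\xi_1,\dots,\xi_m)$ is a generic point of $V^m$ over $\mathbb C(\theta)$.*

*Proof.* The second claim follows from the first by Lem. 1, as in the proof of Lem. 3. We prove the first by induction, the case $m=1$ being Lem. 3. Suppose that
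$$R:=\Big\{(q_1,\dots,q_m)\in(\mathbb Q^N)^m:\ \sum_iq_i^\top z(x_i)\text{ is constant}\Big\}\ne0 .$$
By induction, each of the $m$ projections $R\to\mathbb Q^N$ is injective.

For $(q_i)\in R$, both $\sum q_i^\top\mathrm dz(x_i)$ and $\sum q_i^\top\eta_i$ vanish, and hence so does $\sum q_i^\top\omega_i$. By Eq. 3, $\sum q_i^\top A_i\eta_i$ lies in the span of $\mathrm d\theta$. It also lies in $\Omega_0$, so it is zero. Lem. 1 now gives
$$(A_1^\top q_1,\dots,A_m^\top q_m)\in K\otimes R .$$
Thus $A_i$ preserves the $K$-span of the orthogonal complement of the $i$-th projection of $R$. By Lem. 4, every projection is onto. So $R=\{(Q_1q,\dots,Q_mq):q\in\mathbb Q^N\}$ with $Q_i\in GL_N(\mathbb Q)$, and $Q_i^{-1}A_i^\top Q_i$ does not depend on $i$.

If $m\ge3$, then $(\xi_1,\xi_2)$ is generic in $V^2$ by induction. The identity between $A_1$ and $A_2$ then makes $A$ constant on $V$, contradicting Lem. 4.

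If $m=2$, then $z(x_2)=Qz(x_1)+c$, with $Q$ rational and $c$ constant. The rows of the first layer read
$$W_1x_2+b_1=Q^1z(x_1)+c^1 .$$
Let $F=\mathbb C(w,\xi_1)$, and let $b$ be the vector of all $N$ biases. The transcendence degree of $F$ is at most $(p-N)+N$, while that of $F(b)$ is $p+N$. So the entries of $b$ are algebraically independent over $F$. Also, $z(x_1)-b$ has entries in $F$.

Multiply the last display by $\kappa^\top$, for $\kappa\in\ker W_1^\top$ with entries in $F$, and compare the coefficients of $b$. We find that the columns of $Q^1-(I\ \ 0)$ lie in the column space of $W_1$. They are constant, so they vanish. Then $W_1(x_2-x_1)=c^1$, so $c^1=0$ for the same reason. This gives $x_1=x_2$, a contradiction. ∎

### A.4 Infinitesimal Identifiability

Let
$$k:=\sum_{l=1}^Lk_l+\Big\lceil\frac{n_L-1}d\Big\rceil,\qquad k_l:=\Big\lceil\frac{n_l(n_{l-1}+1)}d\Big\rceil .$$
Then $k<p/d+L+1$.

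**Lemma 6.** *For any $k$ distinct branches, the equations $E_1\dot\theta=\dots=E_k\dot\theta=0$ have no nonzero solution in $K^p$. Hence $\theta\mapsto(x_1,\dots,x_k)$ has rank $p$ on a dense open subset of $U$.*

*Proof.* Full rank is a Zariski open condition on $V^k$, defined over $\mathbb Q(w)$. By Lem. 5, it is enough to fix generic complex weights and exhibit $k$ complex states that satisfy it.

Let $\Theta_l$ be the space of $\dot\theta$ with $\dot W_r=0$ and $\dot b_r=0$ for all $r<l$. We add states so as to exclude nonzero solutions in $\Theta_{L+1}$, then in $\Theta_L$, and so on down to $\Theta_1$.

*The output weights.* Cover the last layer by $\lceil(n_L-1)/d\rceil$ sets of size $d+1$, each containing neuron $1$. For each set, take a state with $s^1=\dots=s^{L-1}=0$ in which $a\odot t^L\in\ker J_L^\top$ has this set as its support. On $\Theta_{L+1}$ the equation is $J_L^\top(t^L\odot\dot a)=0$, so $\dot a$ is proportional to $a$ on the set. Since $\dot a_1=0$, we get $\dot a=0$.

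*States for layer $l$.* Suppose that $(x,s^1,\dots,s^{l-1})$ has algebraically independent coordinates over $\mathbb Q(w)$. We claim that it extends to a state with $s^r=0$ for all $r>l$, with $J_l$ in general position, and with no zero entry in $t^l$ or $\delta^l$.

To see this, set $t^r=\mathbf 1$ for $r>l$. Consider all $(w,t^1,\dots,t^l)$ with $\Gamma=0$ and no $t_j$ equal to zero. By Eq. 1, this variety is the product of $Z$ and a torus. By Lem. 2(a), it is irreducible, and on a dense open subset $J_l$ and $J_L$ are in general position and $\delta^l$ has no zero entry. It dominates the space of $(w,t^1,\dots,t^{l-1})$. Indeed, for generic values of these, $J_l$ is in general position and $g=W_{l+1}^\top\cdots W_L^\top a$ has no zero entry, so $J_l^\top(t^l\odot g)=0$ has a solution with no zero entry. The claim follows.

Take $k_l$ such states, indexed by $i$, so that any $n_{l-1}+1$ of the vectors $s_i^{l-1}$ are affinely independent. Let $\tau_i$ be the value of $t^l$ in state $i$. For $\lambda>0$ and signs $\varepsilon_{ij}$, replace the activations of layer $l$ by $\varepsilon_{ij}\sqrt{1-\lambda\tau_{ij}}$. This multiplies $t^l$ by $\lambda$, so we still have states.

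*The limit $\lambda\to\infty$.* For $\dot\theta\in\Theta_l$, the vector $G\zeta(\dot\theta)$ vanishes below layer $l$ and equals $\zeta^l(\dot\theta)$ in layer $l$. The matrix $\Lambda$ vanishes above layer $l$. The last two terms of Eq. 2 are $O(\lambda)$. Hence
$$\lambda^{-3/2}E_i\dot\theta\ \longrightarrow\ \sum_{j=1}^{n_l}\varepsilon_{ij}\,f_j(s_i^{l-1})\,c_{ij},\qquad f_j(s):=(\dot W_ls+\dot b_l)_j,\tag{4}$$
where $c_{ij}\in\mathbb C^d$ is a nonzero multiple of row $j$ of $J_l$ in state $i$.

We show that for some signs, the vanishing of these limits forces $(\dot W_l,\dot b_l)=0$. Each $\varepsilon_{ij}$ enters the matrix of this linear system through a term of rank one. Every minor is therefore affine in each $\varepsilon_{ij}$ separately. Such a polynomial cannot vanish at all sign choices unless it is zero. So it suffices to obtain full column rank with $\varepsilon_{ij}\in\{0,1\}$.

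Write the list $1,\dots,n_l$ a total of $n_{l-1}+1$ times in a row, and cut it into $k_l$ runs of length at most $d$. Let $\varepsilon_{ij}=1$ if $j$ is in run $i$, and $0$ otherwise. By general position, the equations give $f_j(s_i^{l-1})=0$ whenever $j$ is in run $i$. Each affine function $f_j$ then vanishes at $n_{l-1}+1$ affinely independent points, so it is zero.

Fix signs that give full rank. Together with the states chosen earlier, the limits in Eq. 4 exclude nonzero solutions in $\Theta_l$. The same then holds for a large finite $\lambda$. ∎

### A.5 The Critical Points Reveal the Pre-Activations

For a finite family $(x_i)_{i\in I}$ of distinct branches, define
$$\mathcal N_I:=\Omega_0\cap\operatorname{span}_K\{\text{entries of }\mathrm dx_i: i\in I\},$$
$$\mathcal D_I:=\operatorname{span}_{\mathbb Q}\{z_j(x_i)-z_j(x_{i'}): i,i'\in I,\ 1\le j\le N\}\subset\mathcal O/\mathbb C .$$
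The space $\mathcal N_I$ depends only on the functions $x_i$. The next lemma shows that it determines $\mathcal D_I$, which is defined through the hidden neurons.

**Lemma 7.** *If $|I|\ge k+1$, then $\mathcal D_I$ is the smallest $\mathbb Q$-subspace $\mathcal D\subset\mathcal O/\mathbb C$ such that $\mathcal N_I\subset\operatorname{span}_K\eta(\mathcal D)$.*

*Proof.* By Eq. 3,
$$\mathcal N_I=\Big\{\sum_ir_i^\top B_i\eta_i:\ r_i\in K^d,\ \sum_ir_i^\top E_i=0\Big\}.$$
By Lem. 1, a smallest $\mathcal D$ exists, and it lies in the span of the $z_j(x_i)$. By Lem. 5, these functions are a basis of their span. A linear functional on that span is thus a tuple $(q_i)\in(\mathbb Q^N)^I$. It vanishes on $\mathcal D$ if and only if $\sum r_i^\top B_iq_i=0$ whenever $\sum r_i^\top E_i=0$. By linear duality, this means that some $\dot\theta\in K^p$ satisfies
$$E_i\dot\theta=B_iq_i\qquad\text{for all }i\in I.\tag{5}$$

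If all $q_i$ equal $q$, then the pure bias direction $\dot b=q$ is a solution. Conversely, let $\dot\theta$ solve Eq. 5, and fix $i$. By Lem. 6, the equations with $i'\neq i$ already determine $\dot\theta$. Its entries therefore lie in $F=\mathbb C(\theta,\xi_{i'}:i'\ne i)$. By Lem. 5, $\xi_i$ is generic over $F$, so the identity $E\dot\theta=Bq_i$ holds on all of $V$. By Lem. 6 again, $\dot\theta$ is the pure bias direction $q_i$. Since $i$ was arbitrary, all $q_i$ are equal.

The annihilator of $\mathcal D$ thus consists of the tuples $(q,\dots,q)$. This is also the annihilator of $\mathcal D_I$. ∎

### A.6 Matching the Neurons

Let $\Pi=\sqrt{-1}\,\pi(\mathbb Z+\frac12)$ be the set of poles of $\tanh$. A real affine map of one variable that sends $\Pi$ onto $\Pi$ is $y\mapsto\pm y$. For real generic weights, put
$$\tilde V:=\{(x,y)\in\mathbb C^{d+N}:(x,\tanh y)\in V\},$$
$$u(x,y):=(W_1x,\ W_2\tanh y^1,\ \dots,\ W_L\tanh y^{L-1}).$$

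**Lemma 8.** *Let $w,w'$ be real generic weights with $N=N'$, and let $Q\in GL_N(\mathbb Q)$ and $\alpha,\beta\in\mathbb R^N$. Suppose that $\varphi(x,y)=(x,Qy+\alpha)$ maps a nonempty open subset of $\tilde V$ onto an open subset of $\tilde V'$, and that $u'\circ\varphi=Qu+\beta$ there. Then the architectures agree, and after a relabeling of the second network, $Q=I$, $\alpha=0$, $W_l'=W_l$ for all $l$, and $a'$ is proportional to $a$.*

*Proof.* Write $y'=Qy+\alpha$, and let $Q^{lr}$ be the blocks of $Q$. Suppose that the layers below $l$ have been matched, so that $y'^r=y^r$ and $W_r'=W_r$ for $r<l$. Layer $l$ of the hypothesis reads
$$W_l's^{l-1}=\sum_rQ^{lr}W_rs^{r-1}+\beta^l .$$
By Lem. 2(b), $(s^0,\dots,s^{L-1})$ ranges over an open set. Hence $W_l'=Q^{ll}W_l$, and $Q^{lr}W_r=0$ for $r\ne l$. The rows of $W_r$ are $\mathbb Q$-independent, so $Q^{lr}=0$ for $r\ne l$. Since $Q$ is invertible, $n_l'\le n_l$. By symmetry $n_l'=n_l$, and $Q^{ll}$ is invertible. As $N=N'$, layer $l$ is the last one in both networks or in neither.

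*The case $l<L$.* Take one row of layer $l+1$ of the hypothesis, and freeze $x$ and all of $y^1,\dots,y^{L-1}$ except $y^l$. We obtain an identity of meromorphic functions
$$\sum_jc_j'\tanh\big((Q^{ll}y^l+\alpha^l)_j\big)=c_0+\sum_jc_j\tanh y^l_j,$$
in which all $c'_j\ne0$. The polar hyperplanes of different terms on the left have different directions, so they do not cancel. Comparing polar sets shows that $Q^{ll}$ has one nonzero entry in each row and column, and that each coordinate map sends $\Pi$ onto $\Pi$. So $Q^{ll}$ is a signed permutation and $\alpha^l=0$. A relabeling now matches layer $l$.

*The case $l=L$.* Freeze $(x,y^1,\dots,y^{L-1})$ at a general point of the open set. Put $n=n_L$, write $y$ for $y^L$, and let $\psi(y)=Q^{LL}y+\alpha^L$. Define
$$X:=\{y\in(\mathbb C\setminus\Pi)^n:\ J_L^\top(a\odot\operatorname{sech}^2y)=0\},$$
and define $X'$ similarly. Then $\psi$ maps a nonempty open subset of $X$ onto an open subset of $X'$. We prove three properties of $X$, which also hold for $X'$.

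(i) *$X$ is a manifold of dimension $n-d$.* The Jacobian of its equations has rank $d$ unless $\tanh y_j=0$ for all $j$ outside some set $S$ of size $d-1$. At such a point, the equations imply $\sum_{j\notin S}a_j\det(J_L)_{S,j}=0$, where $(J_L)_{S,j}$ consists of the rows in $S$ followed by row $j$. This polynomial in the frozen activations is nonzero at $0$, because $w$ is generic. So it is nonzero at a general point.

(ii) *$X$ is connected.* The map $y\mapsto t=\operatorname{sech}^2y$ from $X$ to the linear space $\{t:J_L^\top(a\odot t)=0\}$ is open. Away from the $2n$ hyperplanes $t_j=0$ and $t_j=1$, it is a covering of a connected space, with fibres $\prod_j(\pm y_j+\sqrt{-1}\,\pi\mathbb Z)$. These hyperplanes are distinct because $n\ge d+2$. A loop around $t_j=0$ adds $\pm\sqrt{-1}\,\pi$ to $y_j$. A loop around $t_j=1$ negates $y_j$ modulo $\sqrt{-1}\,\pi\mathbb Z$. Neither loop changes the other coordinates. The covering space is therefore connected, and it is dense in $X$.

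(iii) *The closure $\overline X$ fails to be an $(n-d)$-dimensional submanifold exactly on*
$$\Sigma:=\{y\in\mathbb C^n:\text{ at least }d+1\text{ coordinates of }y\text{ lie in }\Pi\}.$$
On $X$, any $d$ of the $t_j$ are linear functions of the others. So if one $t_j$ tends to infinity along a convergent sequence, at least $d+1$ do. Hence $\overline X\setminus X\subset\Sigma$.

Conversely, let $y^*$ have coordinates in $\Pi$ exactly on a set $S$ of size $d+1$. Fix $y_j=y_j^*$ outside $S$. The remaining solutions are $t_S=t_S^0+\lambda\kappa$, where $\kappa$ has no zero entry. As $\lambda\to\infty$, we can take $y_j-y^*_j\sim\pm(-\lambda\kappa_j)^{-1/2}$ for $j\in S$, with arbitrary signs. So $y^*\in\overline X$, and the limiting secant directions at $y^*$ span $\mathbb C^S$. The coordinates of $y^*$ outside $S$ can also be varied freely within $\overline X$. The secant directions therefore span $\mathbb C^n$, and $\overline X$ is singular at $y^*$. Such points are dense in $\Sigma$, which proves (iii).

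By (i), (ii) and analytic continuation, $\psi(\overline X)\subset\overline{X'}$, and by symmetry equality holds. By (iii), $\psi(\Sigma)=\Sigma$. So $\psi$ permutes the affine subspaces of codimension $d+1$ that make up $\Sigma$, and also their intersections. Since $n\ge d+2$, the one-dimensional intersections are axis-parallel lines in all $n$ directions. The zero-dimensional ones are the points of $\Pi^n$. It follows that $Q^{LL}$ is a signed permutation and that $\alpha^L=0$.

After a relabeling, $W_L'=W_L$ and $X'=X$. Hence $J_L^\top(a\odot t)=0$ implies $J_L^\top(a'\odot t)=0$. Taking $t$ supported on sets of size $d+1$ shows that $a'$ is proportional to $a$. ∎

### A.7 Proof of Thm. 1

There are finitely many architectures with $p'\le p$, so we fix one. Let $m=\max(k,k')+2$, which is less than $p/d+\max(L,L')+3$. Suppose that the theorem fails. By (O), there are a ball $U$, distinct branches $x_1,\dots,x_m$, and an analytic map $\theta\mapsto\theta'$ with the following property. For every $\theta\in U$, the $x_i$ are nondegenerate critical points of $v_{\theta'}$, and $\theta'$ is not equivalent to $\theta$.

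*The competitor is generic.* By the implicit function theorem, the $x_i$ are locally analytic functions of $\theta'$. By Lem. 6, the map $\theta\mapsto\theta'$ must have rank $p$ somewhere. Hence $p'=p$, and after shrinking $U$, $\theta'$ is another coordinate system on it. The objects $K,\Omega,\Omega_0,\eta$ do not depend on the coordinates. All the lemmas above therefore apply to both networks.

*The pre-activations are linearly related.* By Lem. 7, $\mathcal D_I=\mathcal D'_I$ whenever $|I|=m-1$. Intersecting over all such $I$ that contain $\{1,2\}$, and using Lem. 5, gives $\mathcal D_{\{1,2\}}=\mathcal D'_{\{1,2\}}$. These spaces have dimensions $N$ and $N'$. So $N=N'$, and
$$z'(x_1)-z'(x_2)=Q\big(z(x_1)-z(x_2)\big)+c\tag{6}$$
for some $Q\in GL_N(\mathbb Q)$ and some real constant vector $c$.

*A common field.* Let $I=\{2,\dots,m\}$, $F=\mathbb C(w,\xi_i:i\in I)$ and $F'=\mathbb C(w',\xi_i':i\in I)$. The differentials of $F$ span a space of dimension at most $(p-N)+(m-1)N$. This space contains $\mathrm dx_i$ for $i\in I$. It also contains $\eta(\mathcal D_I)$, since the biases cancel in differences.

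By Lems. 1, 5 and 6, these forms already span a space of dimension at least $p+(m-2)N$. So they span all the differentials of $F$. As $\mathcal D_I=\mathcal D_I'$, the same forms span the differentials of $F'$. Hence $F$ and $F'$ have the same algebraic closure $\bar F$ in $K$. By Lem. 5, each of $\xi_1$ and $\xi_1'$ is generic over $\bar F$.

Let $u_i=z(x_i)-b$ and $u_i'=z'(x_i)-b'$, and define
$$\alpha:=z'(x_1)-Qz(x_1),\qquad\beta:=u_1'-Qu_1 .$$
By Eq. 6, $\alpha=z'(x_2)-Qz(x_2)+c$ and $\beta=u_2'-Qu_2+c$. Since $e^{2z_j}=(1+s_j)/(1-s_j)$, the entries of $e^{2\alpha}$ and $\beta$ lie in $\bar F$.

*Evaluation.* The entries of $w,w',\beta,e^{2\alpha},\xi_1,\xi_1'$ generate a countable ring of analytic functions over $\mathbb Q$. Choose $\theta_0\in U$ at which no nonzero member of this ring vanishes, and evaluate everything at $\theta_0$. This preserves algebraic independence. So $w$ and $w'$ become real generic weights, and $\xi_1$ and $\xi_1'$ become generic points of $V$ and $V'$ over $F_0=\mathbb Q(w,w',\beta,e^{2\alpha})$. In particular, they are smooth points.

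Let $\nu$ be a common denominator of the entries of $Q$, and let $\varphi(x,y)=(x,Qy+\alpha)$. The equations
$$\Gamma'\big(\tanh(Qy+\alpha)\big)=0,\qquad u'\circ\varphi=Qu+\beta$$
are rational over $F_0$ in the variables $(x,e^{2y/\nu})$, which are coordinates on a finite cover of $V$. They hold at $(x_1,z(x_1))$. This point has transcendence degree $N$ over $F_0$, so it is generic in its component of the cover. The equations therefore hold on a neighborhood of it in $\tilde V$. Since $\varphi$ is injective and both sides are locally $N$-dimensional manifolds, a small such neighborhood has open image in $\tilde V'$.

Lem. 8 now applies. After a relabeling, $W'_l=W_l$ for all $l$, $a'$ is proportional to $a$, and $z'(x_1)=z(x_1)$. The last equality gives $b'=b$. Thus $\theta'(\theta_0)$ is equivalent to $\theta_0$, a contradiction.

Finally, for the original, unnormalized networks we have $v_{\theta'}=\lambda v_\theta$. They share a nondegenerate maximum, so $\lambda>0$. ∎

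## B Proofs of Thms. 2 and 3

*Proof of Thm. 2.* Fix $m<p/d$. Call $\theta$ bad if it has $m$ nondegenerate critical points such that $\theta$ is isolated among the normalized parameters for which all $m$ are critical. This condition is definable. If the bad set were not nowhere dense and null, (O) would give a ball of bad parameters with witnessing branches $x_1,\dots,x_m$. Near a point of maximal rank, the level sets of $\theta\mapsto(x_1,\dots,x_m)$ have dimension at least $p-md>0$. This is a contradiction.

So for almost every $\theta$ and every $\mathbb S\subset\mathcal M(\theta)$ of size $m$, there are other parameters with the same $a_1$, arbitrarily close to $\theta$, for which all points of $\mathbb S$ are critical. The Hessians remain negative definite by continuity. Each equivalence class contains only finitely many of these parameters. ∎

*Proof of Thm. 3.* Add to the exceptional set of Thm. 1 all $\theta$ that have $k$ distinct nondegenerate critical points at which $(E_1,\dots,E_k)$ is not injective. By (O) and Lem. 6, this set is still nowhere dense and null.

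Suppose that no constant $C$ works. Then there are networks $\theta'_n$ that satisfy the hypotheses with errors $\epsilon_n$, and whose distance from the equivalence class of $\theta$ exceeds $n\epsilon_n$. These distances are bounded, so $\epsilon_n\to0$. Pass to a subsequence that converges to some $\theta^*$. By the Hessian bound, $x_1,\dots,x_m\in\mathcal M(\theta^*)$. By Thm. 1, $\theta^*$ is equivalent to $\theta$.

After a fixed relabeling, rescale the output weights of $\theta_n'$ so that the first one equals $a_1$. The scaling factors converge to a nonzero limit, and the resulting parameters $\theta_n''$ converge to $\theta$. By the implicit function theorem, for large $n$ the given maxima of $\theta''_n$ are the values at $\theta_n''$ of the local branches through $x_1,\dots,x_m$. The joint derivative of these branches at $\theta$ is injective, so $\|\theta''_n-\theta\|=O(\epsilon_n)$. Undoing the rescaling and the relabeling gives a contradiction. ∎
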